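\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cF}{\mathcal{F}}

\title{Universal Extra-Gradient Method with Sub-Gaussian Guarantees\\ for Stochastic Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider monotone stochastic variational inequalities with a $(\delta,L)$-continuous mapping on a compact convex set of diameter $D$. Chakraborty, Rodomanov, Stich and Nedi\'c bounded the expected residual of an adaptive extra-gradient method on this class. Their bounds deteriorate when the user's guess of $D$ is poor. Under the same assumptions, we give a method that needs no guess of any problem constant. With $O(T)$ oracle calls and $T\gtrsim\log^5(1/\alpha)$, it reaches with probability $1-\alpha$ a residual of order
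\[
\frac{LD^2}{T}+D\sqrt{\frac{L\delta}{T}}+\frac{\sigma D}{\sqrt T}+sD\sqrt{\frac{\log(1/\alpha)}{T}} .
\]
Here $\sigma^2$ bounds the trace of the noise covariance and $s^2\le\sigma^2$ bounds its largest eigenvalue. The first three terms are the in-expectation rate of a perfectly tuned method, and they carry no logarithm. The last term is unavoidable even for Gaussian noise, although we assume only finite variance. The same method adapts to H\"older continuity and to noise of infinite variance. A simpler variant attains the tuned rate in expectation for every $T$.
\end{abstract}

\section{Introduction}\label{sec_intro}

Convex programs, zero-sum games and many equilibrium models can be written as monotone variational inequalities (VIs). The standard first-order tool for them is the extra-gradient method (EGM)~\cite{korpelevich,nemirovski04}, whose stochastic version was analyzed in~\cite{jnt}. Its classical step sizes depend on the regularity of the mapping, the noise level and the size of the feasible set. Universal methods, in the sense of Nesterov~\cite{nesterov}, try to match the tuned rate without this information. For VIs, AdaGrad-type rules with this aim appear in~\cite{bachlevy,antonakopoulos,ene}.

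Our starting point is the work of Chakraborty, Rodomanov, Stich and Nedi\'c~\cite{source}. They introduced $(\delta,L)$-continuous mappings, a class that contains all sums of H\"older mappings. Given a guess $\widehat D$ of the diameter $D$ and an oracle of variance $\sigma^2$, their main result~\cite[Theorem~4.1]{source} bounds the residual $\epsilon_T$ after $T$ iterations by
\begin{equation}\label{eq_source}
\E[\epsilon_T]=O\left(\frac{L(D^2+\widehat D^2)}{T}+\Big(\widehat D+\frac{D^2}{\widehat D}\Big)\frac{\sqrt{L\delta}+\sigma}{\sqrt T}\right).
\end{equation}
For $\widehat D\le D$, they also use distance adaptation~\cite{dog} to reduce the cost of a poor guess to a factor $\rho^{1/T}\log(e\rho)$, where $\rho=D/\widehat D$. Both bounds thus depend on the guess. Both also say little about a single run, since Markov's inequality at confidence $1-\alpha$ multiplies every term by $1/\alpha$. For AdaGrad-Norm without clipping, a polynomial dependence on $1/\alpha$ can really occur~\cite{chezhegov}.

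Logarithmic dependence on $1/\alpha$ is known for tuned VI methods. Work~\cite{jnt} obtains it under light tails. Under heavy tails it is obtained by clipping~\cite{gorbunov22,sadiev,gorbunov24}. For Lipschitz mappings and finite variance, these results have the form $LR^2\log(T/\alpha)/T+\sigma R\sqrt{\log(T/\alpha)/T}$, where $R$ bounds the initial distance to a solution. They allow unbounded domains, which we do not. However, they tune the step size and clipping level to the problem, and the logarithm multiplies both terms.

Mean estimation suggests a sharper target. There, finite variance suffices for the sub-Gaussian error $(\sigma+s\sqrt{\log(1/\alpha)})/\sqrt T$, where $s^2$ is the largest variance in any one direction~\cite{lugosi}. For isotropic noise in $\R^n$, we have $s=\sigma/\sqrt n$. In convex minimization, refined analyses of tuned clipped SGD have a confidence term proportional to $\sqrt{\sigma s}$~\cite{das,liu}, and sharp leading statistical terms for nonsmooth objectives are the subject of~\cite{zhang}. We claim no priority for the form of the noise term in that special case. For VIs, we know of no published method with the sub-Gaussian rate under finite variance, even when all parameters are given.

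\medskip\noindent\textbf{Contributions:}

(1) We give a method whose only numerical inputs are the budget $T$ and the confidence level $\alpha$. For $T\gtrsim\log^5(1/\alpha)$, with probability $1-\alpha$, its residual is within an absolute constant of the bound~\eqref{eq_source} at $\widehat D=D$ plus $sD\sqrt{\log(1/\alpha)/T}$ (Theorem~\ref{thm_main}). The theorem also covers every $T\gtrsim\log(1/\alpha)$, with an explicit remainder.

(2) The same method adapts to the H\"older exponent and to an unknown moment order $p\in(1,2]$ of the noise (Corollary~\ref{cor_holder}). Its two finite-variance noise terms cannot be improved (Proposition~\ref{prop_lower}).

(3) In expectation, we remove $\widehat D$ from~\eqref{eq_source} for every $T\ge1$, with no logarithmic factor and with one oracle call per iteration (Theorem~\ref{thm_exp}).

\paragraph{Notation.} The norm $\|\cdot\|$ is Euclidean. The weighted norm $\la Bx,x\ra^{1/2}$ used in~\cite{source} reduces to it through $x\mapsto B^{1/2}x$, $F\mapsto B^{-1/2}F$. We write $\preceq$ for the semidefinite order and $\E_{i}$ for expectation given a $\sigma$-algebra $\cF_i$. The letter $C$ denotes an absolute constant that may change from line to line. Ties are broken by a fixed measurable rule.

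\section{Problem Formulation}\label{sec_problem}

We seek $x^*\in X$ such that $\la F(x),x-x^*\ra\ge0$ for all $x\in X$, under the following assumption.

\begin{assumption}\label{as_set}
The set $X\subset\R^n$ is convex and compact, with diameter $D>0$. The mapping $F\colon X\to\R^n$ is monotone: $\la F(x)-F(y),x-y\ra\ge0$ for all $x,y\in X$.
\end{assumption}

As in~\cite{source}, we access $X$ by minimizing $\la g,x\ra+\frac H2\|x-v\|^2$ over it, with $H\ge0$. The case $H=0$ is linear minimization. The methods of~\cite{source} use it at the start, and ours use it in every iteration.

\subsection{Continuity of the Mapping}

\begin{assumption}\label{as_map}
The numbers $\delta,L>0$ satisfy $\|F(x)-F(y)\|^2\le L^2\|x-y\|^2+4L\delta$ for all $x,y\in X$.
\end{assumption}

In~\cite{source}, such an $L=L(\delta)$ is assumed to exist for every $\delta>0$. Our algorithms do not depend on the pair $(\delta,L)$, so each bound below may be used with the most favorable pair. We only need the consequence
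\begin{equation}\label{eq_cont}
\|F(x)-F(y)\|\le L\|x-y\|+2\sqrt{L\delta}\qquad\forall x,y\in X.
\end{equation}

\subsection{Residual Function}

Our methods return a list $x_1,\dots,x_N\in X$. We measure its quality by the residual~\cite{nor,source}
\[
\epsilon_N=\max_{u\in X}\frac1N\sum_{t=1}^N\la F(x_t),x_t-u\ra .
\]
Let $\widehat x$ be the average of the list. Monotonicity gives $\epsilon_N\ge\max_{u\in X}\la F(u),\widehat x-u\ra\ge0$, so the residual is nonnegative and bounds the dual gap of $\widehat x$. It also bounds the objective gap in convex minimization and the primal-dual gap in convex-concave games~\cite[Section~2.2]{source}.

\section{Algorithm for Stochastic Variational Inequalities}\label{sec_algo}

An oracle call at $x\in X$ returns $\widehat F(x,\omega)$, with a fresh independent sample $\omega$.

\begin{assumption}\label{as_noise}
There are constants $\sigma\ge s\ge0$ and $\beta\ge0$ and a measurable decomposition $\widehat F(x,\omega)=F(x)+\xi(x,\omega)+\eta(x,\omega)$ such that, for every $x\in X$,
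\[
\E[\xi]=0,\qquad \E\|\xi\|^2\le\sigma^2,\qquad \E[\xi\xi^\top]\preceq s^2I,\qquad \E\|\eta\|\le\beta .
\]
\end{assumption}

The oracle of~\cite{source} is the case $\beta=0$. The third condition is no restriction, because it always holds with $s=\sigma$. The term $\eta$ allows for bias and infinite variance.

The method has three parts: an extra-gradient scheme that tolerates arbitrary errors, a filter that keeps the accumulated error small, and a rule that supplies the filter with reference values.

\subsection{Extra-Gradient Steps without a Diameter Guess}

Algorithm~\ref{alg_egm} uses Popov's single-call form of EGM~\cite{popov} with AdaGrad-type step sizes, as in~\cite{rakhlin,ene}. Its radius $R_t$ covers the iterate $v_t$ and also the point $u_t$ that attains the maximum in the observed residual. Yang et al.~\cite{yang} recently used approximate linear minimizers to estimate a radius, and obtained regret $O(D(\sum_t\|g_t\|^2)^{1/2})$ without knowing $D$. For a rate of $1/T$ we need a bound in terms of the differences $g_t-g_{t-1}$, together with control of the movement of the iterates.

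\begin{algorithm}[h]
\caption{Diameter-free EGM}\label{alg_egm}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $v_0\in X$, $G_0\ge0$, $R_{\rm in}\in(0,2D]$
\STATE Set $x_0=v_0$ and $\Theta=0$, and receive an estimate $g_0$ of $F(x_0)$
\STATE $w_0\in\argmin_{x\in X}\la g_0,x\ra$, \quad $R_0=\max\{R_{\rm in},\|w_0-v_0\|\}$
\FOR{$t=1,2,\dots$}
\STATE $H_{t-1}=G_{t-1}/R_{t-1}$
\STATE $x_t\in\argmin_{x\in X}\{\la g_{t-1},x\ra+\frac{H_{t-1}}2\|x-v_{t-1}\|^2\}$, with $x_t=w_{t-1}$ if $H_{t-1}=0$
\STATE Receive an estimate $g_t$ of $F(x_t)$
\STATE $v_t\in\argmin_{x\in X}\{\la g_t,x\ra+\frac{H_{t-1}}2\|x-v_{t-1}\|^2\}$
\STATE $G_t=(G_{t-1}^2+\|g_t-g_{t-1}\|^2)^{1/2}$, \quad $\Theta\leftarrow\Theta+g_t$
\STATE $w_t\in\argmin_{x\in X}\la g_t,x\ra$, \quad $u_t\in\argmin_{x\in X}\la\Theta,x\ra$
\STATE $r_t=\max\{\|v_t-v_0\|,\|w_t-v_0\|,\|u_t-v_0\|\}$
\STATE If $r_t>R_{t-1}$, set $R_t=2r_t$ and $\Theta\leftarrow0$; otherwise set $R_t=R_{t-1}$
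\ENDFOR
\end{algorithmic}
\end{algorithm}

The input $R_{\rm in}$ requires no knowledge of $D$. The distance from $v_0$ to any other point of $X$ will do, however small, and none of our bounds depends on it. With $G_{-1}=G_0$ and $e_t=g_t-F(x_t)$, define
\[
Q_N=\sum_{t=1}^N\frac{G_{t-2}}{R_{t-1}}\|x_t-x_{t-1}\|^2,\qquad
E_N=\Big(\sum_{t=0}^N\|e_t\|^2\Big)^{1/2},\qquad
Z_N=\max_{u\in X}\sum_{t=1}^N\la e_t,u-x_t\ra .
\]

\begin{lemma}\label{lem_egm}
Let Assumptions~\ref{as_set} and~\ref{as_map} hold. For arbitrary vectors $g_t$ and every $N\ge1$, Algorithm~\ref{alg_egm} satisfies $R_N\le2D$ and
\begin{align}
N\epsilon_N+Q_N/8&\le38\,G_NR_N+Z_N,\label{eq_egm1}\\
N\epsilon_N+DG_N+Q_N/16&\le CD\big(G_0+LD+\sqrt{L\delta N}+E_N\big)+Z_N.\label{eq_egm2}
\end{align}
\end{lemma}

\subsection{A Filter without a Threshold}

By Lemma~\ref{lem_egm}, it remains to make $E_N$ and $Z_N$ small with high probability. A test on the norm of each sample does not notice many moderate errors that point the same way. Algorithm~\ref{alg_filter} therefore tracks second-moment matrices, as robust mean estimators do~\cite{dkp}. It keeps each matrix below a slowly rising barrier, a device taken from~\cite{bss,sv}. Since the noise scale is unknown, it has one matrix for every dyadic scale, and it discards the first $4\ell$ inputs assigned to each scale.

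\begin{algorithm}[h]
\caption{First-fit filter with length $N$ and integer parameter $\ell\ge1$}\label{alg_filter}
\begin{algorithmic}[1]
\STATE For all levels $j\in\mathbb Z$, let $A^{(j)}=0$ and $\Lambda^{(j)}_i=\ell\,4^j(1+i/N)$ for $0\le i\le N$
\FOR{$i=1,\dots,N$}
\STATE Receive $z_i$. If $z_i=0$, output $\kappa_i=0$ and go to the next input
\STATE Find the lowest level $j$ that $z_i$ \emph{fits}, meaning that
\[\min\big\{\zeta^\top(\Lambda^{(j)}_iI-A^{(j)})^{-1}\zeta\;:\;\|\zeta-z_i\|\le2^j\big\}\le\tfrac12\]
\STATE Assign $z_i$ to level $j$ and set $A^{(j)}\leftarrow A^{(j)}+\zeta_i\zeta_i^\top$, where $\zeta_i$ is the minimizer
\STATE Output $\kappa_i=1$ if at least $4\ell$ earlier inputs were assigned to level $j$, and $\kappa_i=0$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

A fit means that the minimizer satisfies $2\zeta\zeta^\top\preceq\Lambda^{(j)}_iI-A^{(j)}$. By induction,
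\begin{equation}\label{eq_fit}
A^{(j)}\prec\Lambda^{(j)}_iI\preceq2\ell\,4^jI\ \text{ after step $i$},\qquad\text{and}\qquad \|z_i\|\le2\sqrt\ell\,2^j\ \text{ if $z_i$ fits level $j$}.
\end{equation}
Conversely, $z_i$ fits every level with $2^j\ge\|z_i\|$. So the lowest level exists, and only $O(\log(2\ell))$ levels need testing. Each test minimizes a convex quadratic over a ball.

\begin{lemma}\label{lem_filter}
Let $z_i=\mu_i+\xi_i+\eta_i$ for $1\le i\le N$, where the summands are adapted to a filtration $(\cF_i)$ and
\[
\E_{i-1}[\xi_i]=0,\qquad\E_{i-1}\|\xi_i\|^2\le\sigma^2,\qquad\E_{i-1}[\xi_i\xi_i^\top]\preceq s^2I,\qquad\E_{i-1}\|\eta_i\|\le\beta .
\]
Let $\lambda_i\in[0,1]$ be $\cF_{i-1}$-measurable, and fix $\Omega>0$. There is an event of probability at least $1-3e^{-\ell}$ on which $\max_i\|\mu_i\|\le\Omega$ implies
\[
\Big\|\sum_{i=1}^N\lambda_i(\kappa_iz_i-\mu_i)\Big\|+\Big(\sum_{i=1}^N\|\kappa_iz_i-\mu_i\|^2\Big)^{1/2}\le C\big(\ell\Omega+\sigma\sqrt N+s\sqrt{\ell N}+\beta N\big).
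\]
\end{lemma}

\subsection{The Complete Method}

We filter the deviation of a sample from a reference value, an idea used for truncation in~\cite{nazin,gorbunov24}. This takes two operations.

\emph{Computing a center at $y$.} Call the oracle $2\ell-1$ times at $y$. Score each answer by the smallest radius of a ball around it that contains at least $\ell$ answers, itself included. The center is an answer of least score. This selection rule is classical~\cite{ny,hsu}.

\emph{Drawing a filtered sample at $x$ with center $c$.} Let $n_x=(x-v_0)/\|x-v_0\|$, with $n_{v_0}=0$, and let $P_xh=(h,\la h,n_x\ra)\in\R^{n+1}$. Call the oracle once and pass $P_x(\widehat F(x,\omega)-c)$ to the filter. With its output $\kappa$, return $c+\kappa(\widehat F(x,\omega)-c)$.

With a single center, $\Omega$ in Lemma~\ref{lem_filter} could be as large as $LD$, which would multiply the term $LD^2/T$ by $\ell$. A new center at every iterate would multiply the number of calls by $\ell$. The main run of Algorithm~\ref{alg_full} therefore renews the center only after the iterate has moved far enough. This is affordable unless the total movement is large. We will show that large movement implies that a batched pilot run was already accurate enough.

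\begin{algorithm}[h]
\caption{Filtered EGM}\label{alg_full}
\begin{algorithmic}[1]
\STATE \textbf{Input:} two distinct points $v_0,v_0'\in X$, $\alpha\in(0,1)$, and an integer $T\ge\ell:=\lceil\ln(14/\alpha)\rceil$
\STATE Set $K=\lceil T/\ell\rceil$ and $\theta=\sqrt{\ell^3/T}$. Each run below has its own filter of length $3T$
\STATE \textbf{Pilot run.} Run $K$ iterations of Algorithm~\ref{alg_egm} from $v_0$, with $G_0=0$ and $R_{\rm in}=\|v_0'-v_0\|$. To obtain $g_t$, compute a center at $x_t$ and average $\ell$ filtered samples at $x_t$. Let $G'=G_K$ and $R'=R_K$
\STATE \textbf{Main run.} Run up to $T$ iterations of Algorithm~\ref{alg_egm} from $v_0$, with $G_0=G'$ and $R_{\rm in}=R'$. Compute a center at $x_0$, and at each $x_t$ whose distance from the last centering point exceeds $\theta R_{t-1}$. Let $g_t$ be one filtered sample at $x_t$ with the latest center
\STATE If $V_t:=\sum_{i=1}^t\|x_i-x_{i-1}\|^2/R_{i-1}^2>\ell$ at the end of some iteration $t$ of the main run, stop there and return the points $x_1,\dots,x_K$ of the pilot run
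\STATE Otherwise return the points $x_1,\dots,x_T$ of the main run
\end{algorithmic}
\end{algorithm}

\section{Convergence Rate Analysis}\label{sec_conv}

\begin{theorem}\label{thm_main}
Let Assumptions~\ref{as_set}, \ref{as_map} and~\ref{as_noise} hold. Let $\alpha\in(0,1)$ and $T\ge\ell=\lceil\ln(14/\alpha)\rceil$. Algorithm~\ref{alg_full} always makes at most $17T$ oracle calls. With probability at least $1-\alpha$, the residual $\epsilon$ of its output satisfies
\begin{equation}\label{eq_main}
\epsilon\le C\left[\frac{LD^2}{T}+D\sqrt{\frac{L\delta}{T}}+\frac{\sigma D}{\sqrt T}+sD\sqrt{\frac\ell T}+\beta D+\mathcal R_T\right],
\end{equation}
where $C$ is an absolute constant and
\[
\mathcal R_T=\frac{\ell D}{T}\Big(\min\big\{1,\sqrt{\ell^3/T}\big\}LD+\sqrt{L\delta}+\sigma\Big).
\]
If $T\ge\ell^5$, then $\mathcal R_T$ is at most the sum of the first three terms in the bracket, and can be omitted.
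\end{theorem}

Take $\beta=0$, which is the setting of~\cite{source}. For $T\ge\ell^5$, Theorem~\ref{thm_main} turns the best case $\widehat D=D$ of~\eqref{eq_source} into a high-probability bound, at the sole cost of the term $sD\sqrt{\ell/T}$. That term is itself absorbed whenever $\ell\le\sigma^2/s^2$. For every $T\ge\ell$, the bound is at most $C[LD^2\ell/T+(\sqrt{L\delta}+\sigma)D\sqrt{\ell/T}]$. So even short runs match the form of the tuned clipping bounds, with $D$ in place of $R$ and without $\log T$.

\begin{corollary}\label{cor_holder}
Let Assumption~\ref{as_set} hold, let $\|F(x)-F(y)\|\le H_\nu\|x-y\|^\nu$ on $X$ for some $\nu\in[0,1]$ and $H_\nu>0$, and let $T\ge\ell^5$. Each of the following bounds holds for Algorithm~\ref{alg_full} with probability at least $1-\alpha$.

(i) Under Assumption~\ref{as_noise} with $\beta=0$,
\[
\epsilon\le C\left[\frac{H_\nu D^{1+\nu}}{T^{(1+\nu)/2}}+\frac{(\sigma+s\sqrt\ell)D}{\sqrt T}\right].
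\]

(ii) If the oracle is unbiased and $\E\|\widehat F(x,\omega)-F(x)\|^p\le\sigma_p^p$ on $X$ for some $p\in(1,2]$ and $\sigma_p>0$, then
\[
\epsilon\le C\left[\frac{H_\nu D^{1+\nu}}{T^{(1+\nu)/2}}+\sigma_pD\Big(\frac\ell T\Big)^{1-1/p}\right].
\]
\end{corollary}

The algorithm is told none of $\nu,H_\nu,D,\sigma,s,p,\sigma_p$. The first term is the noise-free rate of~\cite{source} with $\widehat D=D$. Matching lower bounds in high dimension are known for $\nu=0$~\cite{ny} and $\nu=1$~\cite{ouyang}. A standard testing argument shows that the noise terms in~(i) are necessary even when all constants are known.

\begin{proposition}\label{prop_lower}
Let $\sigma\ge s>0$, $D>0$ and $0<\alpha\le1/64$. For every method that makes at most $T$ oracle calls, there are a set of diameter $D$, a constant mapping, and a Gaussian oracle satisfying Assumption~\ref{as_noise} with $\beta=0$, such that with probability greater than $\alpha$,
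\[
\epsilon\ge\frac{D\max\{\sigma,\,s\sqrt{\ln(1/\alpha)}\}}{30\sqrt T}.
\]
\end{proposition}

\section{Algorithm without Filtering}\label{sec_plain}

For a bound in expectation, Algorithm~\ref{alg_egm} can be fed raw samples. It then needs neither $T$ nor $\alpha$, and it stores only a constant number of vectors.

\begin{theorem}\label{thm_exp}
Let Assumptions~\ref{as_set}, \ref{as_map} and~\ref{as_noise} hold. Run Algorithm~\ref{alg_egm} with $G_0=0$, any $R_{\rm in}\in(0,2D]$, and $g_t=\widehat F(x_t,\omega_t)$. Then
\[
\E[\epsilon_T]\le C\left[\frac{LD^2}{T}+D\sqrt{\frac{L\delta}T}+\frac{\sigma D}{\sqrt T}+\beta D\right]\qquad\forall T\ge1 .
\]
\end{theorem}

For $\beta=0$, this is~\eqref{eq_source} minimized over $\widehat D$, up to an absolute constant. It also removes the factor $\rho^{1/T}\log(e\rho)$ from the distance-adaptive bound of~\cite{source}.

\section{Conclusion}

For $(\delta,L)$-continuous monotone VIs on a compact set, the tuned rate can be reached without any problem constant. Finite variance is enough to reach it with high probability, and the only additional term is one that Gaussian noise already forces. These are results on oracle complexity, and we report no experiments. Our absolute constants are much larger than those of~\cite{source}, and the filter works with matrices of order $n+1$. We do not claim that the threshold $T\ge\ell^5$ is sharp. Non-Euclidean geometries and unbounded sets are not covered.

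\begin{thebibliography}{99}\small
\bibitem{antonakopoulos} K.~Antonakopoulos, T.~Pethick, A.~Kavis, P.~Mertikopoulos, V.~Cevher. Sifting through the noise: Universal first-order methods for stochastic variational inequalities. NeurIPS, 2021.
\bibitem{bachlevy} F.~Bach, K.~Y.~Levy. A universal algorithm for variational inequalities adaptive to smoothness and noise. COLT, 2019.
\bibitem{bss} J.~Batson, D.~Spielman, N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 2012.
\bibitem{source} A.~Chakraborty, A.~Rodomanov, S.~U.~Stich, A.~Nedi\'c. Universal extra-gradient method for stochastic variational inequalities. arXiv:2611.29407.
\bibitem{chezhegov} S.~Chezhegov et al. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. arXiv:2406.04443.
\bibitem{das} A.~Das, D.~Nagaraj, S.~Pal, A.~S.~Suggala, P.~Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135.
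\bibitem{dkp} I.~Diakonikolas, D.~Kane, A.~Pensia. Outlier robust mean estimation with subgaussian rates via stability. NeurIPS, 2020.
\bibitem{ene} A.~Ene, H.~L.~Nguyen. Adaptive and universal algorithms for variational inequalities with optimal convergence. AAAI, 2022.
\bibitem{gorbunov22} E.~Gorbunov et al. Clipped stochastic methods for variational inequalities with heavy-tailed noise. arXiv:2206.01095.
\bibitem{gorbunov24} E.~Gorbunov et al. High-probability convergence for composite and distributed stochastic minimization and variational inequalities with heavy-tailed noise. arXiv:2310.01860.
\bibitem{hsu} D.~Hsu, S.~Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem{dog} M.~Ivgi, O.~Hinder, Y.~Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. ICML, 2023.
\bibitem{jnt} A.~Juditsky, A.~Nemirovski, C.~Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems}, 2011.
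\bibitem{korpelevich} G.~M.~Korpelevich. The extragradient method for finding saddle points and other problems. \emph{Matecon}, 1976.
\bibitem{liu} Z.~Liu. Clipped gradient methods for nonsmooth convex optimization under heavy-tailed noise: A refined analysis. arXiv:2512.23178.
\bibitem{lugosi} G.~Lugosi, S.~Mendelson. Sub-Gaussian estimators of the mean of a random vector. \emph{Ann. Statist.}, 2019.
\bibitem{nazin} A.~Nazin, A.~Nemirovsky, A.~Tsybakov, A.~Juditsky. Algorithms of robust stochastic optimization based on mirror descent method. \emph{Autom. Remote Control}, 2019.
\bibitem{nemirovski04} A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM J. Optim.}, 2004.
\bibitem{nor} A.~Nemirovski, S.~Onn, U.~Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Math. Oper. Res.}, 2010.
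\bibitem{ny} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Yu.~Nesterov. Universal gradient methods for convex optimization problems. \emph{Math. Program.}, 2015.
\bibitem{ouyang} Y.~Ouyang, Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 2021.
\bibitem{popov} L.~D.~Popov. A modification of the Arrow--Hurwicz method for search of saddle points. \emph{Math. Notes}, 1980.
\bibitem{rakhlin} A.~Rakhlin, K.~Sridharan. Optimization, learning, and games with predictable sequences. NeurIPS, 2013.
\bibitem{sadiev} A.~Sadiev et al. High-probability bounds for stochastic optimization and variational inequalities: The case of unbounded variance. arXiv:2302.00999.
\bibitem{sv} N.~Srivastava, R.~Vershynin. Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 2013.
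\bibitem{yang} W.~Yang, M.~Schliserman, P.~Zhao, T.~Koren, L.~Zhang. Revisiting universal online convex optimization. arXiv:2612.49342.
\bibitem{zhang} H.~Zhang et al. Sharp high-probability statistical rates for heavy-tailed nonsmooth convex optimization. arXiv:2610.00260.
\end{thebibliography}

\appendix

\section{Auxiliary Results}

If $H\ge0$ and $x^+$ minimizes $\la g,x\ra+\frac H2\|x-v\|^2$ over $X$, then the optimality condition gives
\begin{equation}\label{eq_three}
\la g,x^+-u\ra\le\frac H2\big(\|u-v\|^2-\|u-x^+\|^2-\|x^+-v\|^2\big)\qquad\forall u\in X.
\end{equation}
The next two lemmas are also standard.

\begin{lemma}\label{lem_ville}
Let $W_1,\dots,W_N\in[-1,1]$ be adapted. With probability at least $1-e^{-\ell}$,
\[
\sum_{i\le k}W_i\le\sum_{i\le k}\E_{i-1}[W_i+W_i^2]+\ell\qquad\forall k\le N.
\]
If all $W_i\ge0$, the right-hand side is at most $2\sum_{i\le k}\E_{i-1}[W_i]+\ell$.
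\end{lemma}

\begin{proof}
Since $e^w\le1+w+w^2$ on $[-1,1]$, the process $\exp\sum_{i\le k}(W_i-\E_{i-1}[W_i+W_i^2])$ is a nonnegative supermartingale starting at $1$. Apply Ville's maximal inequality.
\end{proof}

\begin{lemma}\label{lem_center}
Let Assumption~\ref{as_noise} hold, let $T\ge\ell$, and put $\varrho=5\sigma T^{1/(2\ell)}+25\beta T^{1/\ell}$. A center $c$ computed at $y$ satisfies $\|c-F(y)\|\le3\varrho$ with probability at least $1-e^{-\ell}/T$. Moreover, $\ell\varrho\le5\sigma(\ell+\sqrt T)+50\beta T$.
\end{lemma}

\begin{proof}
Call an answer bad if its distance from $F(y)$ exceeds $\varrho$. Markov's inequality for $\|\xi\|^2$ and for $\|\eta\|$ shows that this has probability at most $\pi=\frac2{25}T^{-1/\ell}$. The probability of at least $\ell$ bad answers is at most $\binom{2\ell-1}{\ell}\pi^\ell\le(4\pi)^\ell\le e^{-\ell}/T$.

Otherwise there are at least $\ell$ good answers, and each has score at most $2\varrho$. So at least $\ell$ answers lie within $2\varrho$ of $c$. One of them is good, which gives $\|c-F(y)\|\le3\varrho$. The last claim follows from $x^{1/\ell}\le1+x/\ell$ for $x\ge0$.
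\end{proof}

\section{Proofs for Section~\ref{sec_algo}}

\subsection{Proof of Lemma~\ref{lem_egm}}

\begin{proof}
Write
\[
a_t=\|x_t-v_{t-1}\|,\qquad b_t=\|x_t-v_t\|,\qquad m_t=\|x_t-x_{t-1}\|,\qquad d_t=\|g_t-g_{t-1}\|.
\]
By construction, $R_t$ is nondecreasing and at most $2D$, and $v_t,w_t,u_t$ lie within distance $R_t$ of $v_0$.

\emph{Step 1: one stage.} A stage is a maximal interval $\{i,\dots,k\}\subseteq\{1,\dots,N\}$ of indices $t$ on which $R_{t-1}$ has a constant value $R$. Within a stage, $H_{t-1}$ is nondecreasing and $u_t$ minimizes $\la g_i+\dots+g_t,\cdot\ra$ over $X$. For $t$ in the stage, relation~\eqref{eq_three} with $u=w_{t-1}$ gives
\begin{equation}\label{eq_w}
0\le\la g_{t-1},x_t-w_{t-1}\ra\le\frac{H_{t-1}}2(4R^2-a_t^2).
\end{equation}
Hence $a_t\le2R$. This also holds when $H_{t-1}=0$, because then $x_t=w_{t-1}$. It follows that $\|x_t-v_0\|\le3R$, and that $b_t\le4R$ for $t<k$.

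Apply~\eqref{eq_three} to $v_t$ with comparison point $u$, and to $x_t$ with comparison point $v_t$. Adding the two and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq_step}
\la g_t,x_t-u\ra\le\frac{H_{t-1}}2\big(\|u-v_{t-1}\|^2-\|u-v_t\|^2\big)+d_tb_t-\frac{H_{t-1}}2(a_t^2+b_t^2).
\end{equation}
Since $d_t^2\le2G_t(G_t-G_{t-1})$, for $i\le t<k$ we have
\[
d_tb_t\le2R(G_t-G_{t-1})+\frac{G_t}{4R}b_t^2\le6R(G_t-G_{t-1})+\frac{H_{t-1}}4b_t^2 .
\]
Suppose $k>i$ and sum~\eqref{eq_step} over $i\le t<k$ with $u=u_{k-1}$. Then $\|u-v_{t-1}\|\le2R$, so by summation by parts the first terms on the right contribute at most $2R^2H_{k-2}\le2RG_N$. Because $u_{k-1}$ maximizes the sum on the left,
\begin{equation}\label{eq_prefix}
\max_{u\in X}\sum_{t=i}^{k-1}\la g_t,x_t-u\ra\le8RG_N-\frac14\sum_{t=i}^{k-1}H_{t-1}(a_t^2+b_t^2).
\end{equation}
This is trivially true for $k=i$ as well. For the last index, the definition of $w_{k-1}$ and~\eqref{eq_w} give
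\begin{equation}\label{eq_last}
\la g_k,x_k-u_k\ra\le\la g_{k-1},x_k-w_{k-1}\ra+d_k\|x_k-u_k\|\le2RG_N-\frac{H_{k-1}}2a_k^2+(3R+R_k)G_N .
\end{equation}
For $i<t\le k$ we have $\frac{G_{t-2}}Rm_t^2\le2H_{t-1}a_t^2+2H_{t-2}b_{t-1}^2$. For $t=i$ we have $m_i\le6R$, so $\frac{G_{i-2}}Rm_i^2\le36RG_N$. The maximum over $u$ for the whole stage is attained at $u_k$. Therefore~\eqref{eq_prefix} and~\eqref{eq_last} yield
\[
\max_{u\in X}\sum_{t=i}^k\la g_t,x_t-u\ra+\frac18\sum_{t=i}^k\frac{G_{t-2}}{R_{t-1}}m_t^2\le\Big(\frac{35}2R+R_k\Big)G_N .
\]

\emph{Step 2: all stages.} The value $R$ at least doubles from one stage to the next, so these values sum to at most $2R_N$. The value $R_k$ is the radius of the next stage, or $R_N$ for the last stage, so these values sum to at most $3R_N$. Thus
\[
\max_{u\in X}\sum_{t=1}^N\la g_t,x_t-u\ra+\frac{Q_N}8\le38\,G_NR_N .
\]
Substituting $F(x_t)=g_t-e_t$ proves~\eqref{eq_egm1}.

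\emph{Step 3: the size of $G_N$.} Let $J=\{1\le t\le N:G_t>2LD\}$. This set is empty or an interval ending at $N$, and $G_N\le G_0+2LD+(\sum_{t\in J}d_t^2)^{1/2}$. All indices of $J$ except the first two satisfy $G_{t-2}/R_{t-1}\ge L$. Hence $L^2\sum_{t\in J}m_t^2\le2L^2D^2+LQ_N$. By~\eqref{eq_cont}, $d_t\le Lm_t+2\sqrt{L\delta}+\|e_t\|+\|e_{t-1}\|$. Minkowski's inequality now gives
\[
G_N\le G_0+4LD+2\sqrt{L\delta N}+2E_N+\sqrt{LQ_N}.
\]
By~\eqref{eq_egm1} and $R_N\le2D$, we have $N\epsilon_N+DG_N+Q_N/8\le77DG_N+Z_N$. Insert the bound on $G_N$ on the right and use $77D\sqrt{LQ_N}\le Q_N/16+154^2LD^2$. This proves~\eqref{eq_egm2}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem_filter}}

\begin{proof}
We compare the filter with an ideal rule that sees the noise and knows its scale. Let $j_*$ be the least integer for which $\tau=2^{j_*}$ satisfies
\begin{equation}\label{eq_tau}
\tau\ge\max\Big\{2\Omega,\ \frac{3\sigma\sqrt N}\ell,\ 4s\sqrt{\frac N\ell},\ \frac{8\beta N}\ell\Big\}.
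\end{equation}
Then $\ell\tau\le16(\ell\Omega+\sigma\sqrt N+s\sqrt{\ell N}+\beta N)$, so it suffices to prove the bound $C\ell\tau$.

Let $A_i$ be the matrix of level $j_*$ after step $i$, and put $\Lambda_i=\Lambda_i^{(j_*)}\in[\ell\tau^2,2\ell\tau^2]$. Define
\[
M_i=(\Lambda_iI-A_{i-1})^{-1},\qquad\phi_i=\tr(A_{i-1}M_i),\qquad Y_i=\min\Big\{1,\ 2\xi_i^\top M_i\xi_i+\frac{2\|\eta_i\|}\tau\Big\}.
\]
The ideal rule $\chi_i$ is defined recursively from $S_0=0$ by
\[
h_i=\frac{S_{i-1}}{\max\{\|S_{i-1}\|,4\ell\tau\}},\qquad
\chi_i=\mathbf 1\{Y_i<1,\ |\la\xi_i,h_i\ra|\le\tau\},\qquad
S_i=S_{i-1}+\lambda_i\chi_i\xi_i .
\]
The quantities $M_i,\phi_i,h_i$ are $\cF_{i-1}$-measurable, and $\|h_i\|\le1$. Put $W_i=\lambda_i\chi_i\la\xi_i,h_i\ra/\tau\in[-1,1]$.

With probability at least $1-3e^{-\ell}$, the conclusion of Lemma~\ref{lem_ville} holds for all three sequences $(Y_i)$, $(1-\chi_i)$ and $(W_i)$. Fix an outcome in this event for which $\max_i\|\mu_i\|\le\Omega$.

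\emph{Step 1: few inputs go above level $j_*$.} If $Y_i<1$, then $\|z_i-\xi_i\|\le\Omega+\tau/2\le\tau$ and $\xi_i^\top M_i\xi_i\le Y_i/2$. Taking $\zeta=\xi_i$ shows that
\begin{equation}\label{eq_Yfit}
Y_i<1\quad\Longrightarrow\quad z_i\text{ fits level }j_* .
\end{equation}
Let $q_i=\zeta_i^\top M_i\zeta_i$ if $z_i$ is assigned to level $j_*$, and $q_i=0$ otherwise. Then $2q_i\le Y_i$. This follows from the minimality of $\zeta_i$ when $Y_i<1$, and from the definition of a fit when $Y_i=1$.

Consider the potential $\Phi_i=-\ln\det(I-A_i/\Lambda_i)\ge0$, with $\Phi_0=0$. The function $f(\Lambda)=-\ln\det(I-A_{i-1}/\Lambda)$ is convex for $\Lambda\ge\Lambda_{i-1}$, and $f'(\Lambda_i)=-\phi_i/\Lambda_i$. Since $(\Lambda_i-\Lambda_{i-1})/\Lambda_i\ge1/(2N)$, we get $f(\Lambda_i)\le\Phi_{i-1}-\phi_i/(2N)$. The rank-one determinant formula and the bound $-\ln(1-q)\le2q$ on $[0,1/2]$ give
\[
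\Phi_i=f(\Lambda_i)-\ln(1-q_i)\le\Phi_{i-1}-\frac{\phi_i}{2N}+Y_i .
\]
Summing over $i$ yields $\sum_i\phi_i\le2N\sum_iY_i$.

Next, $M_i=(I+A_{i-1}M_i)/\Lambda_i$, and $A_{i-1}M_i$ is symmetric positive semidefinite. So, by~\eqref{eq_tau},
\[
\E_{i-1}[Y_i]\le\frac{2(\sigma^2+s^2\phi_i)}{\ell\tau^2}+\frac{2\beta}\tau\le\frac\ell{2N}+\frac{\phi_i}{8N}.
\]
Thus $\sum_i\E_{i-1}[Y_i]\le\ell/2+\frac14\sum_iY_i$. Lemma~\ref{lem_ville} gives $\sum_iY_i\le2\sum_i\E_{i-1}[Y_i]+\ell$. Together these imply
\begin{equation}\label{eq_Y}
\sum_iY_i\le4\ell,\qquad\sum_i\E_{i-1}[Y_i]\le\frac{3\ell}2 .
\end{equation}
By~\eqref{eq_Yfit}, at most $4\ell$ inputs in total are assigned to levels above $j_*$.

\emph{Step 2: the ideal rule is accurate.} Let $\pi_i=\E_{i-1}[1-\chi_i]\le\E_{i-1}[Y_i]+s^2/\tau^2$. Since $Ns^2/\tau^2\le\ell/16$, relation~\eqref{eq_Y} gives $\sum_i\pi_i\le2\ell$. If $\chi_i=1$, then $\|\eta_i\|\le\tau Y_i/2$ and $\|\xi_i\|^2\le\Lambda_i\,\xi_i^\top M_i\xi_i\le\ell\tau^2Y_i$. From Lemma~\ref{lem_ville} and~\eqref{eq_Y} we obtain
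\begin{equation}\label{eq_chi}
\sum_i(1-\chi_i)\le5\ell,\qquad\sum_i\chi_i\|\eta_i\|\le2\ell\tau,\qquad\sum_i\chi_i\|\xi_i\|^2\le4\ell^2\tau^2 .
\end{equation}
Because $\xi_i$ is conditionally centered,
\[
\E_{i-1}[W_i]=-\frac{\lambda_i}\tau\E_{i-1}\big[(1-\chi_i)\la\xi_i,h_i\ra\big]\le\frac{s\sqrt{\pi_i}}\tau,\qquad\E_{i-1}[W_i^2]\le\frac{s^2}{\tau^2}.
\]
Lemma~\ref{lem_ville} and the Cauchy--Schwarz inequality then give, for every $k\le N$,
\[
\sum_{i\le k}W_i\le\sqrt{\frac\ell{16}\cdot2\ell}+\frac\ell{16}+\ell\le\frac{3\ell}2 .
\]
Suppose $k$ is the first index with $\|S_k\|>4\ell\tau$. Then $S_{i-1}=4\ell\tau h_i$ for all $i\le k$, and so
\[
\|S_k\|^2=8\ell\tau^2\sum_{i\le k}W_i+\sum_{i\le k}\lambda_i^2\chi_i\|\xi_i\|^2\le16\ell^2\tau^2 .
\]
This is a contradiction. Hence $\|S_N\|\le4\ell\tau$.

\emph{Step 3: the filter is close to the ideal rule.} Let $J=\{i:z_i\ne0,\ \kappa_i\ne\chi_i\}$, and let $J_j$ be the part of $J$ assigned to level $j$. If $\chi_i=1$, the level of $z_i$ is at most $j_*$ by~\eqref{eq_Yfit}. If $\kappa_i=1$, the level of $z_i$ holds more than $4\ell$ inputs, so it is at most $j_*$ by Step~1. Therefore $J_j$ is empty for $j>j_*$.

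Each level has at most $4\ell$ indices with $\kappa_i=0$ and at most $5\ell$ with $\chi_i=0$. Hence $|J_j|\le9\ell$. By~\eqref{eq_fit}, for every unit vector $h$,
\[
\sum_{i\in J_j}|\la z_i,h\ra|\le9\ell\,2^j+\Big(9\ell\sum_{i\in J_j}\la\zeta_i,h\ra^2\Big)^{1/2}\le14\ell\,2^j,\qquad
\sum_{i\in J_j}\|z_i\|^2\le36\ell^24^j .
\]
Summing the geometric series over $j\le j_*$ gives
\begin{equation}\label{eq_J}
\Big\|\sum_i\lambda_i(\kappa_i-\chi_i)z_i\Big\|\le28\ell\tau,\qquad\sum_i\|(\kappa_i-\chi_i)z_i\|^2\le48\ell^2\tau^2 .
\end{equation}
Finally, write
\[
\kappa_iz_i-\mu_i=\chi_i\xi_i+\chi_i\eta_i+(\kappa_i-\chi_i)z_i-(1-\chi_i)\mu_i .
\]
Use $\|S_N\|\le4\ell\tau$, $\|\mu_i\|\le\tau/2$, \eqref{eq_chi} and~\eqref{eq_J}. The two terms on the left-hand side of the lemma are then at most $37\ell\tau$ and $14\ell\tau$, respectively.
\end{proof}

\section{Proofs for Section~\ref{sec_conv}}

\subsection{Proof of Theorem~\ref{thm_main}}

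\begin{proof}
The bracket in~\eqref{eq_main} equals $D\Delta/T$, where
\[
\Delta=LD+\sqrt{L\delta T}+\sigma\sqrt T+s\sqrt{\ell T}+\beta T+\ell\big(\min\{1,\theta\}LD+\sqrt{L\delta}+\sigma\big).
\]
Note that $T\ge\ell\ge3$. Let $T'\le T$ be the last iteration of the main run.

\emph{Step 1: oracle calls.} The pilot run computes $K+1\le T/\ell+2$ centers and draws $\ell(K+1)\le3T$ filtered samples. It therefore makes at most $9T$ calls.

Let $t'<t$ be consecutive centering times of the main run. Since the radii are nondecreasing,
\[
\sum_{i=t'+1}^t\frac{\|x_i-x_{i-1}\|}{R_{i-1}}\ge\frac{\|x_t-x_{t'}\|}{R_{t-1}}>\theta .
\]
We have $V_{T'-1}\le\ell$, with $V_0=0$. By the Cauchy--Schwarz inequality, at most $\sqrt{T\ell}/\theta=T/\ell$ centers are computed in iterations $1,\dots,T'-1$. The main run thus has at most $T/\ell+2$ centers and at most $T+1$ filtered samples. It makes at most $3T+1+4\ell\le8T$ calls. In total there are at most $17T$ calls and at most $2T/\ell+4\le2T$ centers.

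\emph{Step 2: the centers.} Each center uses fresh samples at a point determined by the past. By Lemma~\ref{lem_center}, with probability at least $1-2e^{-\ell}$ all centers have error at most $3\varrho$. Every filtered sample is drawn within distance $\min\{1,2\theta\}D$ of the point where its center was computed. On the event just described, \eqref{eq_cont} shows that each sampling point $x$ and its center $c$ satisfy
\[
\|F(x)-c\|\le\Omega_0:=3\varrho+\min\{1,2\theta\}LD+2\sqrt{L\delta}.
\]
By Lemma~\ref{lem_center}, $\ell\Omega_0\le C\Delta$.

\emph{Step 3: the filtered samples.} Fix one of the two runs. Let $y_i$ and $c_i$ be the point and center of its $i$-th filtered sample, and let $\widehat e_i$ be the returned value minus $F(y_i)$. Let $\cF_{i-1}$ be generated by all oracle samples drawn before this one. The input to the filter is $z_i=\mu_i+\xi_i+\eta_i$, where
\[
\mu_i=P_{y_i}(F(y_i)-c_i),\qquad\xi_i=P_{y_i}\xi(y_i,\omega_i),\qquad\eta_i=P_{y_i}\eta(y_i,\omega_i).
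\]
After the run ends, pad these sequences and $(\widehat e_i)$ with zeros up to length $3T$, and set $y_i=v_0$. Whether the run has ended before step $i$ is determined by $\cF_{i-1}$. Since $\|P_{y_i}\|\le\sqrt2$, the hypotheses of Lemma~\ref{lem_filter} hold with $\sigma,s,\beta$ multiplied by $\sqrt2$. Moreover,
\[
\kappa_iz_i-\mu_i=\big(\widehat e_i,\ \la\widehat e_i,n_{y_i}\ra\big).
\]

Apply Lemma~\ref{lem_filter} with $\Omega=\sqrt2\,\Omega_0$ to two weight sequences. The first has $\lambda_i=0$ for samples used in $g_0$ and $\lambda_i=1$ otherwise. The second is $\lambda_i'=\|y_i-v_0\|/D$, which also vanishes for samples used in $g_0$. For every $u\in X$,
\[
\sum_i\lambda_i\la\widehat e_i,u-y_i\ra=\Big\la\sum_i\lambda_i\widehat e_i,\,u-v_0\Big\ra-D\sum_i\lambda_i'\la\widehat e_i,n_{y_i}\ra .
\]
Over both runs, the lemma is used four times. Together with Step~2, we conclude that with probability at least $1-14e^{-\ell}\ge1-\alpha$, both runs satisfy
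\begin{equation}\label{eq_good}
\Big(\sum_i\|\widehat e_i\|^2\Big)^{1/2}\le C\Delta,\qquad\max_{u\in X}\sum_i\lambda_i\la\widehat e_i,u-y_i\ra\le CD\Delta .
\end{equation}
We work on this event from now on.

\emph{Step 4: the pilot run.} Each error $e_t$ is an average of $\ell$ errors $\widehat e_i$ at the same point. So~\eqref{eq_good} gives $E_K\le C\Delta$ and $Z_K\le CD\Delta/\ell$. The residual is nonnegative and $K\le T$, so~\eqref{eq_egm2} gives $G'\le C\Delta$. Also $K\ge T/\ell$, so by~\eqref{eq_egm1} the residual of the pilot run satisfies
\begin{equation}\label{eq_pilot}
\epsilon^{\rm pilot}\le\frac{38\,\ell\,G'R'+CD\Delta}T .
\end{equation}

\emph{Step 5: the main run.} Its inputs satisfy $R'\le2D$ and $G'\le C\Delta$. By~\eqref{eq_good}, $E_{T'}\le C\Delta$ and $Z_{T'}\le CD\Delta$. Lemma~\ref{lem_egm} holds pathwise, so we may use~\eqref{eq_egm2} at the random time $T'$:
\[
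T'\epsilon_{T'}+Q_{T'}/16\le CD\Delta .
\]
If the main run is returned, then $T'=T$ and $\epsilon_T\le CD\Delta/T$, as required. Otherwise $V_{T'}>\ell$. Throughout the main run we have $G_{t-2}\ge G'$ and $R_{t-1}\ge R'$, and hence
\[
\ell\,G'R'\le G'R'\,V_{T'}\le Q_{T'}\le CD\Delta .
\]
Substituting this into~\eqref{eq_pilot} gives $\epsilon^{\rm pilot}\le CD\Delta/T$. This proves~\eqref{eq_main} in both cases.

If $T\ge\ell^5$, then $\ell\theta\le1$ and $\ell\le\sqrt T$, which gives the claim about $\mathcal R_T$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor_holder}}

\begin{proof}
Let $r=D/\sqrt T$. Since $a^\nu\le a+1$ for $a\ge0$, we have
\[
\|F(x)-F(y)\|^2\le H_\nu^2r^{2\nu-2}\|x-y\|^2+H_\nu^2r^{2\nu}.
\]
So Assumption~\ref{as_map} holds with $L=H_\nu r^{\nu-1}$ and $\delta=H_\nu r^{1+\nu}/4$. The first two terms in~\eqref{eq_main} then sum to $\frac32H_\nu r^{1+\nu}$, which proves~(i).

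For~(ii), let $\psi=\widehat F(x,\omega)-F(x)$ and $b=\sigma_p(T/\ell)^{1/p}$. Let $\xi$ and $\eta$ be the centered versions of $\psi\mathbf 1\{\|\psi\|\le b\}$ and $\psi\mathbf 1\{\|\psi\|>b\}$. Their sum is $\psi$, because $\E[\psi]=0$. Assumption~\ref{as_noise} holds with $s^2=\sigma^2=\sigma_p^pb^{2-p}$ and $\beta=2\sigma_p^pb^{1-p}$. For these values, $\sigma\sqrt{\ell/T}=\beta/2=\sigma_p(\ell/T)^{1-1/p}$, and Theorem~\ref{thm_main} gives~(ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop_lower}}

\begin{proof}
Take $n\le\sigma^2/s^2$ and $X=[-a,a]^n$ with $a=D/(2\sqrt n)$. Let $F\equiv\mu$, with $\mu$ uniform on $\{-\gamma,\gamma\}^n$, and let the noise be $\mathcal N(0,s^2I)$. If $\widehat x$ is the average of the returned points, with any weights, then
\[
\epsilon=\sum_{k=1}^n(\mu_k\widehat x_k+a\gamma)\ge a\gamma U,\qquad U=\#\{k:\mu_k\widehat x_k\ge0\}.
\]
The oracle answers do not depend on the query points. The Bayes test for the sign of $\mu_k$ from $T$ answers is the sign of their mean in coordinate $k$. Hence $\E[U]\ge n\Psi(\gamma\sqrt T/s)$, where $\Psi$ is the standard Gaussian upper tail.

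First take $n=\lfloor\sigma^2/s^2\rfloor$ and $\gamma=s/\sqrt T$. Since $\Psi(1)>0.15$ and $U\le n$, we have $U\ge n/10$ with probability at least $0.05>\alpha$. In that case $\epsilon\ge Ds\sqrt n/(20\sqrt T)\ge D\sigma/(30\sqrt T)$.

Next take $n=1$ and $\gamma=s\sqrt{\ln(1/\alpha)/(2T)}$. Since $\Psi(x)\ge\frac14e^{-x^2}$, we have $\epsilon\ge D\gamma/2$ with probability at least $\sqrt\alpha/4>\alpha$.

Choose the construction that corresponds to the larger term in the maximum. The probability bound holds on average over $\mu$, and hence for some fixed $\mu$.
\end{proof}

\section{Proofs for Section~\ref{sec_plain}}

\begin{proof}[Proof of Theorem~\ref{thm_exp}]
Write $e_t=\xi_t+\eta_t$ as in Assumption~\ref{as_noise}. By Minkowski's and Jensen's inequalities, $\E[E_T]\le\sigma\sqrt{T+1}+\beta(T+1)$. Moreover,
\[
Z_T\le D\Big\|\sum_{t=1}^T\xi_t\Big\|+\sum_{t=1}^T\la\xi_t,v_0-x_t\ra+D\sum_{t=1}^T\|\eta_t\| .
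\]
The point $x_t$ is determined before $\omega_t$ is drawn. So the $\xi_t$ are martingale differences and the middle sum has mean zero. This gives $\E[Z_T]\le\sigma D\sqrt T+\beta DT$. Take expectations in~\eqref{eq_egm2} with $G_0=0$ and divide by $T$.
\end{proof}

\end{document}
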